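# On the Computation of Totally Positive Approximations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dümbgen and Mösching proposed to estimate a bivariate distribution which is totally positive of order two (TP2) by a TP2 distribution with minimal Kuiper distance to the empirical distribution. They left its computation as an open problem. It is shown that this problem is NP-hard. It is also shown that if the minimal distance is $\varepsilon$, then a TP2 distribution at distance $O(\varepsilon\log^2(1/\varepsilon))$ can be found in polynomial time. For samples from a TP2 distribution the logarithms disappear: there is a TP2 estimator, computable in polynomial time, with the optimal rate $n^{-1/2}$ uniformly over all TP2 distributions, singular ones included.

## 1 Introduction

Order constraints make it possible to estimate conditional distributions without smoothness assumptions. Let $(X,Y)$ be a random pair with distribution $R$. Dümbgen and Mösching (2023) showed that $\mathcal L(Y\mid X=x)$ can be chosen increasing in $x$ in the likelihood ratio order exactly when $R$ is *totally positive of order two (TP2)*, that is,
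$$R(A_1\times B_2)\,R(A_2\times B_1)\ \le\ R(A_1\times B_1)\,R(A_2\times B_2)$$
for all Borel sets $A_1<A_2$ and $B_1<B_2$. They also showed that weak convergence of TP2 distributions carries over to conditional quantiles. Hence one wants an estimator of $R$ which is itself TP2.

Let $\|\sigma\|:=\sup_S|\sigma(S)|$ be the Kuiper norm, where $S$ runs through all axis-parallel rectangles. Their proposal is a TP2 distribution $\check R$ closest in this norm to the empirical distribution $\hat R$. It satisfies
$$\|\check R-R\|\ \le\ 2\,\|\hat R-R\| \tag{1}$$
for every TP2 distribution $R$. They proved that a minimizer exists and asked how to compute one. The obstacle is that Kuiper balls are convex in the probabilities, whereas the TP2 constraint is convex in their logarithms.

The computable estimators in the literature are mostly based on likelihood. Mösching and Dümbgen (2024) give an algorithm for the empirical likelihood estimator. Hütter et al. (2020) obtain Hellinger rates on grids and for Hölder densities, under boundedness assumptions, and Robeva et al. (2021) add log-concavity. For monotone densities, the likelihood estimator inherits the accuracy of the empirical distribution function by Marshall's (1970) lemma. We know of no such result for TP2 distributions, and of no polynomial-time TP2 estimator shown to have rate $n^{-1/2}$ over the whole class.

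Our first goal is to determine the complexity of the minimum distance problem. Section 2 shows that it is NP-hard but can be solved up to logarithmic factors. Our second goal is to obtain (1) nevertheless. Section 3 does so in polynomial time, for continuous marginals, up to a remainder of order $n^{-2/3}(\log n)^7$. The rate $n^{-1/2}$ holds without any condition on the marginals.

The algorithm has two stages. A convex program first fits the data locally. It bounds a sum of exponentials by a tangent, a device from geometric programming (Avriel and Williams, 1970). The small local errors may add up to a large one. The second stage, which is the main new ingredient, cancels them by adding mass along the boundary of the support. Section 4 contains the proofs.

## 2 Approximation by TP2 distributions

Throughout, $\hat R$ is the empirical distribution of $n\ge2$ points in the plane, ties being allowed. For any distribution $R$ let
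$$d(R):=\inf\{\|\tilde R-R\|:\tilde R\text{ is TP2}\}.$$
The letters $c,C$ and the symbol $O(\cdot)$ refer to universal constants.

### 2.1 Exact and approximate minimization

**Theorem 1.** *For any fixed $a>0$, it is NP-hard to compute $d(\hat R)$ up to an additive error $n^{-a}$.*

The distance between two finitely supported distributions is easy to evaluate. So unless $\mathrm P=\mathrm{NP}$, no algorithm finds a minimizer in time polynomial in $n$.

**Theorem 2.** *There is a deterministic algorithm, with running time polynomial in $n$, which returns a TP2 distribution $\check R$ such that*
$$\|\check R-\hat R\|\ \le\ C\,d(\hat R)\,\log^2\bigl(8/d(\hat R)\bigr).$$
*The right-hand side is read as zero if $d(\hat R)=0$.*

**Remark 3** (Misspecification). No sampling model is involved here. For an arbitrary distribution $R$ and $s:=d(R)+\|\hat R-R\|$, Theorem 2 gives $\|\check R-R\|\le Cs\log^2(8/s)$. This covers dependent or contaminated data, and distributions which are only approximately TP2.

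### 2.2 A convex relaxation

Fix an integer $m\ge2$, and put $\delta:=1/m$ and $L:=4\log(4m)$. A *table* is a real function $p$ on the *cells* $z=(x,y)\in\{1,\dots,m\}^2$, where $x$ indexes columns and $y$ indexes rows. Its sum over a set $S$ is $p(S)$. We use the quadrants
$$\mathrm{NW}(x,y):=\{(x',y'):x'\le x,\ y'\ge y\},\qquad \mathrm{SE}(x,y):=\{(x',y'):x'\ge x,\ y'\le y\}.$$

Let $\hat F_1,\hat F_2$ be the marginal distribution functions of $\hat R$. Spreading each atom $(a,b)$ of $\hat R$ uniformly over $(\hat F_1(a-),\hat F_1(a)]\times(\hat F_2(b-),\hat F_2(b)]$ gives a distribution $\hat\Gamma$ with uniform marginals. Let $w$ be the table of its masses on the $m^2$ squares of side $\delta$. All rows and columns of $w$ sum to $\delta$.

The map $T(x,y):=(\hat F_1^{-1}(x\delta),\hat F_2^{-1}(y\delta))$ leads back to the original scale. It turns TP2 probability tables into TP2 distributions. Since the empirical quantile functions map $\hat\Gamma$ to $\hat R$,
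$$|w(T^{-1}S)-\hat R(S)|\le4\delta\quad\text{for all rectangles }S. \tag{2}$$
This remains true if ties are broken before $\hat\Gamma$ is formed.

A probability table $t$ is called *admissible* if
$$\bigl|\sqrt{t(S)}-\sqrt{w(S)}\bigr|\le\sqrt\delta/2\quad\text{for all rectangles }S.$$
These are linear constraints on $t$. Let $\mathcal T$ be the set of admissible tables, possibly restricted by polynomially many further linear constraints. Define
$$\Omega:=\{z:\ w(\mathrm{NW}(z))\ge\delta\ \text{ and }\ w(\mathrm{SE}(z))\ge\delta\}.$$
Suppose that for each rectangle $S\subset\Omega$ we have a *pilot table* $b_S\ge0$ on $S$. The relaxation minimizes $\|t-w\|$ over all $t\in\mathcal T$ and $\theta:\Omega\to[-L,0]$ such that

**(i)** $\theta(x,y)+\theta(x+1,y+1)\ge\theta(x+1,y)+\theta(x,y+1)$ whenever these four cells lie in $\Omega$;

**(ii)** $e^\theta\le t$ on $\Omega$;

**(iii)** $\sum_Sb_S\,(1+\theta-\log b_S)\ge t(S)-\delta$ for all rectangles $S\subset\Omega$.

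This is a convex program. The quality of the pilot tables is measured by
$$D_S(b,q):=\sum_S\bigl(b\log(b/q)-b+q\bigr).$$

**Theorem 4.** *Suppose that $\mathcal T$ contains a TP2 table $q$ with $D_S(b_S,q)\le\delta$ for all rectangles $S\subset\Omega$. Then the relaxation has a solution $(t,\theta)$ with $\|t-w\|\le\|q-w\|$. From this solution, without knowing $q$, one can compute in polynomial time a TP2 probability table $p^*$ with*
$$\|p^*-t\|\le C\delta\log m .$$

**Remark 5** (Precision). All programs solved by our algorithms are convex and of polynomial size, with polynomially bounded variables. The ellipsoid method (Grötschel et al., 1988) solves them in polynomial time up to any fixed power of $1/m$ in the objective and the constraints. Such errors affect only universal constants and are ignored below. The one property needed exactly is (i). Adding a small multiple of $xy$ to $\theta$ restores it and leaves room for rounding $e^\theta$ to rational numbers. The later operations preserve TP2 exactly.

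## 3 Estimation

Now let the $n$ points be independent with an arbitrary TP2 distribution $R$, and put
$$r_n:=n^{-2/3}(\log n)^7 .$$

**Theorem 6.** *There is an algorithm, with running time polynomial in $n$ and using randomness only to break ties, which returns a TP2 distribution $\check R$ with the following properties.*

**(a)** $\mathbb E\,\|\check R-R\|\le Cn^{-1/2}$.

**(b)** *With probability at least $1-1/n$, all rectangles $S$ satisfy*
$$|\check R(S)-R(S)|\ \le\ C\sqrt{R(S)\log(n)/n}+Cr_n .$$

**(c)** *If $R$ has continuous marginals, then on the same event,*
$$\|\check R-R\|\ \le\ 2\,\|\hat R-R\|+Cr_n .$$

The rate in (a) cannot be improved, even for a single marginal. Part (b) leads to a rate for the conditional distributions.

**Corollary 7.** *Let $X$ have a continuous distribution function $F$, and let $K(x,\cdot)=\mathcal L(Y\mid X=x)$ satisfy*
$$|K(x,(y,\infty))-K(x',(y,\infty))|\le M|F(x)-F(x')|\quad\text{for all }x,x',y .$$
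*Let $\check K$ be any likelihood ratio increasing version of the conditional distributions of $\check R$. With probability at least $1-1/n$,*
$$|\check K(x,(y,\infty))-K(x,(y,\infty))|\le(M+C)\sqrt{r_n}$$
*for all $y$ and all $x$ with $\sqrt{r_n}\le F(x)\le1-\sqrt{r_n}$.*

Up to logarithms, this is the rate $n^{-1/3}$ of Mösching and Dümbgen (2020), whose estimators obey only the stochastic order.

**Remark 8** (Testing). Reject the hypothesis that $R$ is TP2 if $\|\check R-\hat R\|>C_\alpha n^{-1/2}$. By (a), this polynomial-time test has level $\alpha$ for a suitable $C_\alpha$. Since $\|\check R-\hat R\|\ge d(R)-\|\hat R-R\|$, it has power at least $1-\alpha$ whenever $d(R)\ge C'_\alpha n^{-1/2}$.

**Remark 9.** Our constants and exponents are large, and the algorithm is not proposed for practical use in its present form. We do not know whether the logarithmic factor in Theorem 2 can be replaced by a constant.

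## 4 Proofs

### 4.1 Auxiliary results on TP2 tables

TP2 is preserved by rescaling rows or columns and by isotonic transformations of the coordinates. The latter do not increase Kuiper distances. By the composition formula (Karlin, 1968), TP2 is also preserved by spreading atoms of the marginals over ordered intervals, and $z\mapsto q(\mathrm{NW}(z))$ is TP2 whenever $q$ is.

Call a set $B$ of cells a *band* if $\mathrm{SE}(z)\cap\mathrm{NW}(z')\subset B$ for all $z,z'\in B$. As in Mösching and Dümbgen (2024), a nonnegative table whose support is a band is TP2 as soon as its adjacent $2\times2$ minors are nonnegative. Indeed, if the northwest and southeast entries of a minor are positive, then so are all entries between them, and one can multiply the adjacent odds ratios.

For a function $f$ on a rectangle $S$, let $V_S(f)$ be the minimum of $\sum_j|c_j|$ over all representations $f=\sum_jc_j1_{S_j}$ with rectangles $S_j\subset S$. Then $|f|\le V_S(f)$ and $|\sum_S\sigma f|\le\|\sigma\|V_S(f)$.

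**Lemma 10.** **(a)** *The set $\Omega$ is a band containing the diagonal. Its $x$-th column is an interval $[\mathrm{lo}(x),\mathrm{hi}(x)]$ with isotonic endpoints. Any rectangle $S$ disjoint from $\Omega$ has $w(S)<\delta$.*

**(b)** *An admissible TP2 table $q$ satisfies $q\ge e^{-L}$ on $\Omega$. If the logarithms of its row sums and of its column sums both have total variation at most $v$, then $V_S(\log q)\le7L+2v$ for all rectangles $S\subset\Omega$.*

**Proof.** (a) The band property follows from monotonicity of the quadrant masses. Moreover, $w(\mathrm{NW}(x,x))\ge x\delta-(x-1)\delta=\delta$, and likewise for $\mathrm{SE}(x,x)$. If $(x,y)\in\Omega$ with $y>x$, then $(x+1,y)$ lies between $(x,y)$ and $(y,y)$. So $\mathrm{hi}$ is isotonic, and by symmetry so is $\mathrm{lo}$.

A rectangle $S$ disjoint from $\Omega$ lies on one side of the diagonal, say above it. Its southeast cell $z$ has $w(\mathrm{SE}(z))\ge\delta$. Since $z\notin\Omega$, we get $w(S)\le w(\mathrm{NW}(z))<\delta$.

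(b) Let $(X,Y)\sim q$ and $z=(x,y)\in\Omega$. All rows, all columns and both quadrants at $z$ have $q$-mass at least $\delta/4$. Write
$$q(z)=\mathbb P(X=x)\;\mathbb P(Y\ge y\mid X=x)\;\mathbb P(Y=y\mid X=x,Y\ge y).$$
By TP2, the second factor is isotonic in $x$ and the third is antitonic. So the second is at least $\mathbb P(Y\ge y\mid X\le x)\ge\delta/4$, and the third is at least
$$\mathbb P(X\ge x,Y=y)\ \ge\ \mathbb P(Y=y)\,\mathbb P(X\ge x\mid Y\le y)\ \ge\ (\delta/4)^2 .$$
Thus $q(z)\ge(\delta/4)^4=e^{-L}$.

The factorization also shows that $\log q$ has variation at most $v+2L$ along a row of $S$, and by symmetry along a column. Its mixed differences on $S$ are nonnegative and telescope to at most $2L$. Summation by parts from a corner of $S$ gives $V_S(\log q)\le L+2(v+2L)+2L$. ∎

The next lemma describes how mass can be added to a corner of a TP2 table.

**Lemma 11.** *Let $p$ be a TP2 table whose support is a band $B$, and let $a=(a_1,a_2)\in B$. Let $\bar E$ be the smallest rectangle containing $E:=B\cap\mathrm{NW}(a)$, and put*
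$$p^\circ(x,y):=p(x,a_2)\,p(a_1,y)/p(a)\quad\text{on }\bar E .$$
*Then $p^\circ\ge p$ on $\bar E$. For any $0\le\mu\le p^\circ(\bar E\setminus E)$ there is a table $u\ge0$, supported in $\bar E$ and of total mass $\mu$, such that $p+u$ is TP2 and its support is a band.*

**Proof.** The bottom and right sides of $\bar E$ lie in $E$, because $B$ is a band. For each adjacent $2\times2$ square $J\subset\bar E$, let $\rho_J\in(0,1]$ be the reciprocal odds ratio of $p$ on $J$ if $J\subset E$, and let $\rho_J:=0$ otherwise. For $s\in[0,1]$ put
$$p_s(z):=p^\circ(z)\prod_{J\subset\mathrm{SE}(z)\cap\mathrm{NW}(a)}\bigl(s+(1-s)\rho_J\bigr)\quad\text{for }z\in\bar E,$$
and $p_s:=p$ elsewhere. Then $p_0=p$, $p_1=p^\circ$ on $\bar E$, and $p_s$ is continuous and increasing in $s$. So $u:=p_s-p$ has mass $\mu$ for some $s$, which can be found by bisection.

For $s>0$ the support of $p_s$ is $B\cup\bar E$. To see that this is a band, let $z''\in\mathrm{SE}(z)\cap\mathrm{NW}(z')$ with $z,z'\in B\cup\bar E$. If $z\notin\bar E$, then $z,z'\in B$, so $z''\in B$. If $z\in\bar E$ and $z''\notin\bar E$, then $z'\in B$ and $z''$ lies southeast of a cell on the bottom or right side of $\bar E$. Again $z''\in B$.

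Finally, consider an adjacent square $J$ containing a changed cell. It lies in $\mathrm{NW}(a)$, since the two sides of $\bar E$ through $a$ are unchanged. Either $J\subset\bar E$, and its reciprocal odds ratio is $s+(1-s)\rho_J\le1$, or its northwest entry is zero. ∎

### 4.2 Proofs for Section 2

**Proof of Theorem 4.**

**Step 1: The local fit.** By Lemma 10(b), the pair $(q,\log q)$ is feasible, because the left-hand side of (iii) then equals $q(S)-D_S(b_S,q)$. This proves the first assertion.

Put $p:=e^\theta$ on $\Omega$ and $p:=0$ elsewhere. This is a TP2 table, and the deficit $\Delta:=t-p$ is nonnegative by (ii). Call a rectangle *pure* if it is contained in $\Omega$ or disjoint from $\Omega$. Since $b(1+\theta-\log b)\le e^\theta$, constraint (iii), Lemma 10(a) and admissibility give
$$\Delta(S)\le3\delta\quad\text{for all pure rectangles }S. \tag{3}$$

**Step 2: Strips and pieces.** Let $x_0:=y_0:=0$. As long as $x_{i-1}<m$, put
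$$y_i:=\mathrm{hi}(x_{i-1}+1),\qquad x_i:=\max\{x:\mathrm{lo}(x)\le y_i\}.$$
After the last index $i$ put $y_{i+1}:=m$. The $i$-th *strip* consists of the columns in $(x_{i-1},x_i]$. Its intersection with $\Omega$ is the union of the two *pieces*
$$\Omega\cap\mathrm{NW}(x_i,y_i+1)\ \subset\ (x_{i-1},x_i]\times(y_i,y_{i+1}],$$
$$\Omega\cap\mathrm{SE}(x_{i-1}+1,y_i)\ \subset\ (x_{i-1},x_i]\times(y_{i-1},y_i].$$
Row $y_i$ of the strip lies in $\Omega$, so a nonempty piece contains the apex of its defining quadrant. The displayed inclusions show that this quadrant misses the bounding rectangles of all other pieces.

Steps 3 and 4 treat a nonempty piece of the first kind. The second kind is handled by rotating the grid by 180 degrees.

**Step 3: Blocks and groups.** Let $W$ be the bounding rectangle of the piece. A lattice path from the lower left to the upper right corner of $W$ separates the piece from $W\setminus\Omega$. Follow this path, and cut it whenever the rectangle spanned by the current segment reaches $w$-mass $25\delta$.

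This partitions the sides of $W$ into intervals $A_1<A_2<\cdots$ and $B_1<B_2<\cdots$, the last ones possibly empty. The rectangle $A_l\times B_{l'}$ lies in $\Omega$ if $l>l'$ and misses $\Omega$ if $l<l'$. One step of the path adds mass at most $\delta$. So the *blocks* $A_l\times B_l$ have $w$-mass in $[25\delta,26\delta]$, except for a lighter last one. The construction also implies the following.

$(*)$ If $G$ is the rectangle spanned by consecutive blocks and $a$ is its southeast cell, then $\Omega\cap\mathrm{NW}(a)\subset G$.

Let $k:=\lceil C_0L\rceil$, with a universal constant $C_0$ chosen below. Let $G_1,G_2,\dots$ be the rectangles spanned by successive *groups* of $k$ blocks. The group containing the light block may have fewer blocks and is called incomplete. Each $G_j$ is a union of at most $k$ blocks and $2k$ pure rectangles, so $\Delta(G_j)\le Ck\delta$.

Let $H_j$ be the union of $G_j$ with the two rectangles of $W$ directly below it and directly to its left. These two are pure, so
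$$\Delta(H_j)\le C'k\delta, \tag{4}$$
where $C'$ does not depend on $C_0$. Note that $H_1\cup\dots\cup H_j$ is a rectangle sharing its lower left corner with $W$.

**Step 4: A complete group can absorb the mass $\Delta(H_j)$.** Renumber the blocks of such a group as $1,\dots,k$, and put $Q_{l,l'}:=q(A_l\times B_{l'})$. Admissibility gives $Q_{l,l}\ge18\delta$.

We first show that $Q_{l+1,l}\le C\delta$. Let $(x,y')$ and $(x',y)$ be the northwest and southeast cells of $A_{l+1}\times B_l$, and put $N(z):=q(\mathrm{NW}(z))$. By $(*)$, each of $\mathrm{NW}(x,y)$ and $\mathrm{NW}(x',y')$ is covered by one block, one row or column, and two rectangles missing $\Omega$. Both therefore have $q$-mass $O(\delta)$. Since $N$ is TP2 and $N(x,y')\ge\delta/4$,
$$Q_{l+1,l}\le N(x',y)\le\frac{N(x,y)\,N(x',y')}{N(x,y')}\le C\delta .$$

Next, TP2 gives $Q_{k,l}/Q_{k,l+1}\le Q_{l+1,l}/Q_{l+1,l+1}$. Multiplying these inequalities and using Lemma 10(b),
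$$\prod_{l=1}^{k-1}\frac{Q_{l+1,l}}{18\delta}\ \ge\ \frac{Q_{k,1}}{Q_{k,k}}\ \ge\ e^{-L}.$$
Call $l$ *heavy* if $Q_{l+1,l}\ge9\delta$, and let $h$ be the number of heavy indices. All factors in the product are at most $C$, and those which are not heavy are below $1/2$. Hence $h\ge ck$ for all sufficiently large $C_0$, with $c$ independent of $C_0$.

For heavy $l$, admissibility of $q$ and $t$ gives $t(A_{l+1}\times B_l)\ge4\delta$. So $p(A_{l+1}\times B_l)\ge\delta$ by (3).

Now consider Lemma 11 with $a$ the southeast cell of $G_j$. By $(*)$ we have $\bar E\subset G_j$. For $l,l'<k$,
$$p^\circ(A_{l+1}\times B_{l'})=\alpha_l\beta_{l'},\qquad\text{where }\ \alpha_l:=p(A_{l+1}\times\{a_2\})\in[e^{-L},1].$$
Since $p^\circ\ge p$, heavy indices satisfy $\alpha_l\beta_l\ge\delta$.

Sort the heavy indices into at most $2L$ classes, within each of which $\alpha_l$ varies by a factor of at most two. By the Cauchy–Schwarz inequality, at least $h^2/(4L)-2h$ pairs $(l,l')$ lie in a common class and satisfy $l'\ge l+2$. For such a pair, $A_{l+1}\times B_{l'}$ lies in $\bar E\setminus E$ and has $p^\circ$-mass at least $\alpha_{l'}\beta_{l'}/2\ge\delta/2$. Consequently,
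$$p^\circ(\bar E\setminus E)\ \ge\ \frac\delta2\Bigl(\frac{c^2k^2}{4L}-2k\Bigr)\ \ge\ C'k\delta$$
if $C_0$ is large enough. By (4), Lemma 11 allows us to add the mass $\Delta(H_j)$ inside $G_j$.

**Step 5: Conclusion.** Make these additions successively for all complete groups of all pieces. They do not interfere, because the quadrant used for one group misses the rectangles of all other groups. The result is a TP2 table $p'$. Within each piece, $t-p'$ sums to zero over $H_j$ for every complete group $j$.

Let $Z\subset W$ be a rectangle sharing its lower left corner with $W$. Take the largest $j\ge0$ such that groups $1,\dots,j$ are complete and $H_1\cup\dots\cup H_j\subset Z$. The rest of $Z$ consists of a subset of $G_{j+1}$ and at most three pure rectangles on which $p'=p$. Hence $(t-p')(Z)=O(k\delta)$.

By inclusion and exclusion, this bound holds for all rectangles in $W$. It then holds for all rectangles in a strip. Indeed, a strip consists of at most two bounding rectangles and boundedly many pure rectangles on which $p'=0$.

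Finally, multiply $p'$ on each strip by a constant, so that the strip gets the same mass as under $t$. This gives a TP2 probability table $p^*$. The change on a strip has constant sign and total $O(k\delta)$. So $t-p^*$ is still $O(k\delta)$ on rectangles within a strip, and it sums to zero over each strip.

Consider $[1,x]\times[1,y]$ with $y_{i-1}<y\le y_i$. At a cost of $O(k\delta)$ we may assume that it consists of entire strips, cut off at height $y$.

- Strips $i-1$ and $i$ contribute $O(k\delta)$.
- In later strips, $\Omega$ and the support of $p^*$ lie above row $y$. Together these strips contribute the $t$-mass of one rectangle missing $\Omega$.
- In earlier strips, $\Omega$ and the support of $p^*$ lie below row $y$. Since their totals vanish, together they contribute minus the $t$-mass of one such rectangle.

Thus $\|t-p^*\|=O(k\delta)=O(\delta\log m)$. ∎

**Proof of Theorem 2.** If $\hat R$ is TP2, return it. Otherwise some $2\times2$ minor of its probabilities is at most $-n^{-2}$, which implies $\varepsilon:=d(\hat R)\ge n^{-2}$.

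For each $m\in\{2,\dots,n^2\}$ put $\gamma_m:=\delta/(20L)$. Let $b_S$ minimize $\sum_S(b\log b-b)$ over all $b\ge0$ with $|b(S')-w(S')|\le\gamma_m$ for all rectangles $S'\subset S$. Run the procedure of Theorem 4 and apply $T$ to the result. Discard the runs which fail to produce a TP2 distribution. Among the remaining results and one point mass, return the one closest to $\hat R$.

For the analysis, take a TP2 distribution at distance $\varepsilon$ from $\hat R$. After isotonic rounding, it is supported on the grid generated by the data. Spread its atoms over the same rectangles as those of $\hat R$. The resulting TP2 distribution $\Gamma$ satisfies $\|\Gamma-\hat\Gamma\|\le\varepsilon$, because the mass of a rectangle is an average of masses of grid rectangles.

The marginal distribution functions of $\Gamma$ are continuous and within $\varepsilon$ of the identity. Applying them to the coordinates makes the marginals uniform and changes the mass of any rectangle by at most $4\varepsilon$. Discretizing gives a TP2 table $q$ with uniform marginals and $\|q-w\|\le5\varepsilon$.

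Let $m\ge2$ be maximal with $5\varepsilon\le\gamma_m$. If there is no such $m$, then $\varepsilon\ge c$ and the assertion is trivial. Otherwise $m\le1/\varepsilon\le n^2$ and $\delta\le C\varepsilon\log(8/\varepsilon)$.

The table $q$ is admissible, and it is feasible in the problem defining $b_S$. By Lemma 10(b) with $v=0$,
$$D_S(b_S,q)=\sum_S(b_S\log b_S-b_S)-\sum_S(q\log q-q)+\sum_S(q-b_S)\log q\ \le\ 2\gamma_m\cdot7L\ \le\ \delta .$$
Theorem 4 and (2) give $\|\check R-\hat R\|\le5\varepsilon+C\delta\log m$. ∎

**Proof of Theorem 1.** We reduce from 3-SAT.

**Step 1: A digraph.** The nodes come in $k$ pairs. Each variable contributes the pair of its literals, and each occurrence $o$ of a literal contributes a pair $\{o^+,o^-\}$. Put arcs in both directions within each pair, and between $o^+$ and the negation of the literal of $o$. For each clause, put a directed triangle on its three nodes $o^-$.

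A *selection* contains one node from each pair. A satisfying assignment yields a selection without directed cycles: take the true literals, $o^+$ for true occurrences, and $o^-$ for false ones. Conversely, a selection without cycles of length two or three yields a satisfying assignment.

**Step 2: A table.** Let $m:=10k+20$ and $P:=10^4m^2$. The cell $(x,y)$ has its four corners in $\{x-1,x\}\times\{y-1,y\}$, and these *vertices* range over $\{0,\dots,m\}^2$. A vertex is even or odd according to the parity of its coordinate sum. The odds ratio at an interior vertex is that of the four surrounding cells.

Put $c_j:=(10j,10j+1)$ for $1\le j\le k+1$. Assign to the two nodes $u$ of the $j$-th pair the vertices $(x_u,y_u)=c_j\pm(1,-1)$. The *free* vertices are $c_{k+1}$ and all $(x_u,y_v)$ for which there is no arc from $u$ to $v$. They are all odd. A *lock* is an even interior vertex with no free horizontal or vertical neighbor.

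Let $p$ be the table with entries $P$ in the first row and column and with odds ratios

- $1$ at the locks,
- $1-1/P$ at $c_1,\dots,c_k$,
- $(1-2/P)^2$ at $c_{k+1}$,
- $1+10/P$ at all other interior vertices.

Rescale the two columns at each $c_j$, and one row at $c_{k+1}$, so that the northwest and southeast cells at every $c_j$ equal $P$, and the other two cells at $c_{k+1}$ equal $P-2$. All entries then lie in $[0.9P,1.1P]$.

For a function $g$ on the vertices define
$$\sigma_g(x,y):=(-1)^{x+y}\Bigl(1-\sum_{z\text{ corner of }(x,y)}g(z)\Bigr),\qquad w:=p-\sigma_0 .$$
Let $g_1,g_2$ be the values of $g$ at two opposite corners of a rectangle $S$, and $g_3,g_4$ its values at the other two. By telescoping,
$$|\sigma_g(S)|=\begin{cases}|1-g_1-g_2-g_3-g_4|&\text{if both side lengths are odd,}\\ |g_1+g_2-g_3-g_4|&\text{if both are even.}\end{cases} \tag{5}$$
In the mixed case, add up $g$ over the two endpoints of each side of odd length. Then $|\sigma_g(S)|$ is the absolute difference of these two sums.

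**Step 3: Satisfiable formulas.** Order an acyclic selection so that all its arcs point forward. Put $g:=1$ at $c_{k+1}$ and at all $(x_u,y_v)$ with $u,v$ selected and $v$ not later than $u$. These vertices are free. Put $g:=0$ elsewhere, and let $q:=w+\sigma_g$.

The entries of $q$ differ from those of $p$ by at most one, and not at all around locks. The odds ratio of $q$ at each $c_j$ equals one. At the remaining vertices the factor $1+10/P$ absorbs the change. So $q$ is TP2, and by (5) it has the same total mass as $w$.

Moreover, $\|\sigma_g\|\le1$. If $S$ has a side of odd length, this holds because $g$ is $\{0,1\}$-valued and vanishes at even vertices. If both side lengths are even, the four corners agree coordinatewise modulo two. Then either $c_{k+1}$ is the only corner which can contribute, or we use that the sets $\{y:g(x_u,y)=1\}$ are nested.

**Step 4: The converse.** Let $\gamma:=c/(mP)$ with $c$ sufficiently small, and put $\zeta:=m\gamma$. Suppose that a TP2 table $q$ has $\|q-w\|\le1+\gamma$. Write $q-w=\sigma_g$, with $g$ vanishing on the lines $x=0$ and $y=0$.

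At a lock, we have $q\le p+\gamma$ on the southwest and northeast cells, and $q\ge p-\gamma$ on the other two. As $p$ has odds ratio one there, TP2 forces $q-p=O(\gamma)$ on all four cells. So the sum of $g$ over the corners of any cell touching a lock is $O(\gamma)$.

All cells in the first row and column touch a lock. Hence $g=O(\zeta)$ on the lines $x=1$ and $y=1$. Every vertex with $x,y\ge2$ spans a rectangle with odd side lengths together with a vertex in $\{0,1\}^2$. By (5), $g\ge-O(\zeta)$ everywhere. It follows that $g=O(\zeta)$ at every corner of a cell touching a lock.

Let $z=(10i,10j+1)$ with $1\le i,j\le k+1$. If $z+(1,1)$ is not free, then $z+(2,1)$ and $z+(1,2)$ are locks, and similarly in the other diagonal directions. If neither $z$ nor any diagonal neighbor is free, then the horizontal and vertical neighbors of $z$ are locks. Thus $g=O(\zeta)$ at

- all non-free vertices $(x_u,y_v)$,
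- all non-free vertices among the eight neighbors of each $c_j$,
- the other two corners of the rectangle spanned by $c_j$ and $c_{k+1}$, for $j\le k$.

TP2 at $c_{k+1}$ now gives $g(c_{k+1})\ge1-O(\zeta)$. Then (5) gives $g(c_j)=O(\zeta)$ for $j\le k$.

Put $M_{uv}:=g(x_u,y_v)$, so that $M_{uv}=O(\zeta)$ for all arcs $u\to v$. For $u\ne u'$ and $v\ne v'$, (5) gives
$$M_{uv}+M_{u'v'}\le1+\gamma+M_{uv'}+M_{u'v}.$$
On a cycle of length two, therefore, $M_{uu}+M_{vv}\le1+O(\zeta)$. On a triangle $1\to2\to3\to1$ we get $M_{11}+M_{22}\le1+M_{21}+O(\zeta)$ and $M_{21}+M_{33}\le1+O(\zeta)$. Hence $M_{11}+M_{22}+M_{33}\le2+O(\zeta)$.

Let $\alpha,\beta$ be the values $M_{uu}$ for the two nodes of the $j$-th pair. TP2 at $c_j$ reads $(P-\alpha)(P-\beta)\le P(P-1)+O(P\zeta)$, that is,
$$\alpha\beta\le P(\alpha+\beta-1)+O(P\zeta).$$
We also know that $\alpha,\beta\ge-O(\zeta)$ and $\alpha+\beta\le1+O(\zeta)$. It follows that $\alpha+\beta=1+O(\zeta)$ and $\alpha\beta=O(P\zeta)=O(c)$. So $\max(\alpha,\beta)\ge0.9$. The nodes attaining these maxima form a selection without cycles of length two or three, and the formula is satisfiable.

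**Step 5: A sample.** Let $s$ be the total mass of $w$. By isotonic rounding, $d(w/s)$ may be computed over TP2 tables on the same grid. So $d(w/s)\le1/s$ for satisfiable formulas, and $d(w/s)\ge(1+\gamma)/s$ otherwise.

Take an integer $B$ of polynomial size which exceeds $10m^2/\gamma$ and $(10s/\gamma)^{1/a}$. Place $\lfloor Bw(z)\rfloor$ points at each cell $z$. Then $n$ is polynomial in $k$, and both $\|\hat R-w/s\|$ and $n^{-a}$ are at most $\gamma/(10s)$. Since $d$ is 1-Lipschitz, an approximation of $d(\hat R)$ within $n^{-a}$ decides satisfiability. ∎

### 4.3 Proofs for Section 3

Write $\Lambda:=\log n$. The next lemma rests on Maurey's sampling argument (Pisier, 1981). Related bounds for lattice designs appear in Fang et al. (2021).

**Lemma 12.** *Let $G_n$ be the empirical distribution of $n$ independent points from a distribution $G$ on $(0,1]^2$ with uniform marginals. With probability at least $1-1/n$, the following statements hold.*

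**(a)** *All rectangles $S$ satisfy $|(G_n-G)(S)|\le C\bigl(\sqrt{G(S)\Lambda/n}+\Lambda/n\bigr)$.*

**(b)** *If $f=\sum_jc_j1_{S_j}$ with rectangles $S_j$ and $\sum_j|c_j|\le V$, then*
$$\Bigl|\int f\,\mathrm d(G_n-G)\Bigr|\le C\bigl(n^{-1/3}\Lambda^{3/2}\|f\|_{L^2(G)}+Vn^{-2/3}\Lambda^5\bigr).$$

**Proof.** Let $n\le2^J<2n$. For rectangles on the grid of mesh $2^{-J}$, part (a) follows from Bernstein's inequality and a union bound. Any other rectangle lies between two grid rectangles whose $G$-masses differ by $O(1/n)$.

For (b) we may take $V=1$. Replacing each $S_j$ by an inner grid rectangle changes the integral by $O(\Lambda/n)$ and the norm by $O(n^{-1/2})$. A grid rectangle is a disjoint union of at most $A:=4J^2$ dyadic rectangles.

Accordingly write $f=f_1+f_2$, where $f_1$ collects the dyadic rectangles of $G$-mass at least $n^{-1/3}$. There are at most $(J+1)^2n^{1/3}$ such rectangles. The function $f_2$ lies in the convex hull of $0$ and the functions $\pm A1_D$, where $D$ is dyadic with $G(D)<n^{-1/3}$.

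Sampling from this convex combination shows that some average $f_3$ of $\lceil n^{1/3}\rceil$ of these functions has $\|f_2-f_3\|_{L^2(G)}\le An^{-1/3}$. By (a), the integrals of $f_2$ and $f_3$ against $G_n-G$ are $O(An^{-2/3}\Lambda^{1/2})$.

Round the coefficients of $f_1$ towards zero to multiples of $n^{-2}$, which changes $f_1$ uniformly by $O(\Lambda^2n^{-2})$. Then $f_1+f_3$ is bounded by $2A$ and belongs to a nonrandom class of $\exp(O(n^{1/3}\Lambda^3))$ functions. Bernstein's inequality and a union bound over this class give (b). ∎

**Proof of Theorem 6.** The algorithm uses large universal constants $C_1,C_2,C_3$, of which $C_1$ is chosen last. Break ties at random, and form $w$ with
$$m:=\lfloor n^{2/3}/(C_1\Lambda^6)\rfloor .$$
Let $\mathcal T$ consist of the admissible tables $t$ such that
$$|t(S)-w(S)|\le C_2\sqrt{w(S)\Lambda/n}+\delta\quad\text{for all rectangles }S. \tag{6}$$
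Let $\log b_S$ maximize the strongly concave function $\sum_S(wf-e^f)$ over all $f$ with $V_S(f)\le C_3\Lambda$. Return the image under $T$ of the table $p^*$ from Theorem 4. If $m<2$ or the procedure fails, return a point mass. The case $m<2$ concerns only bounded $n$, so we may assume that $n$ is large.

By the distributional transform (Rüschendorf, 2009), the observations are isotonic images of independent pairs from a TP2 distribution $G$ with uniform marginals. The ranks of these pairs are the randomized ranks of the data. Let $G_n$ be their empirical distribution. We work on the event of Lemma 12.

**Step 1: A comparison table.** Let $\phi_1,\phi_2$ interpolate the marginal distribution functions of $G_n$ linearly between the multiples of $1/\lceil n^{1/3}\rceil$. By Lemma 12(a), their slopes are $1+O(n^{-1/3}\Lambda^{1/2})$, and the interpolation errors are $O(\beta)$ with $\beta:=n^{-2/3}\Lambda^{1/2}$.

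Let $q$ and $w'$ be the tables obtained by discretizing the images of $G$ and $G_n$ under $(\phi_1,\phi_2)$. Then $q$ is TP2, and
$$\|q-w'\|\le\|G_n-G\|,\qquad\|w'-w\|=O(\beta). \tag{7}$$
The second bound holds because each transformed point is within $O(\beta)$ of its rank square and $\hat\Gamma$ has uniform marginals.

Together with Lemma 12(a), this gives $|q(S)-w(S)|\le C\sqrt{q(S)\Lambda/n}+C\beta$. Hence $q\in\mathcal T$.

The marginal densities of the image of $G$ are step functions with $\lceil n^{1/3}\rceil$ values, all of the form $1+O(n^{-1/3}\Lambda^{1/2})$. So Lemma 10(b) applies with $v=O(\Lambda^{1/2})$. It shows that $V_S(\log q)\le C_3\Lambda$ for all rectangles $S\subset\Omega$.

**Step 2: The pilot tables.** Fix such a rectangle, and put $g:=\log(b_S/q)$ and $I:=\sum_S(b_S-q)g$. Then $|g|\le V_S(g)\le2C_3\Lambda$. Moreover $I\ge D_S(b_S,q)$, and $\sum_Sqg^2\le C\Lambda I$ because $(e^g-1)g\ge g^2/(1+|g|)$.

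The first-order condition for $b_S$ gives $\sum_S(w-b_S)g\ge0$. By (7) and Lemma 12(b),
$$I\ \le\ \sum_S(w-q)g\ \le\ C\bigl(n^{-1/3}\Lambda^2\sqrt I+n^{-2/3}\Lambda^6\bigr),$$
with $C$ independent of $C_1$. Hence $I=O(n^{-2/3}\Lambda^6)$, which is at most $\delta$ if $C_1$ is large.

**Step 3: Conclusion.** Theorem 4 now applies, and $\delta\log m=O(r_n)$. With (2) and (7) it gives
$$\|\check R-\hat R\|\le\|G_n-G\|+Cr_n .$$
We always have $\|\hat R-R\|\le\|G_n-G\|$, with equality for continuous marginals. This proves (c).

Rectangles form a VC class, so $\mathbb E\|G_n-G\|\le Cn^{-1/2}$ (van der Vaart and Wellner, 1996). The exceptional event contributes at most $1/n$, and (a) follows.

Finally, (2), (6) and Theorem 4 give $|\check R(S)-\hat R(S)|\le C\sqrt{\hat R(S)\Lambda/n}+Cr_n$. Combining this with Lemma 12(a) proves (b). ∎

**Proof of Corollary 7.** Put $h:=\sqrt{r_n}$. We may assume that $h$ is smaller than a suitable universal constant. Let $A$ be an interval with right endpoint $x$ and $\mathbb P(X\in A)=h$. By Theorem 6(b), $\check R$ and $R$ differ by $O(h^2)$ on $A\times\mathbb R$ and on $A\times(y,\infty)$. The same holds for such an interval to the right of $x$, so $x$ lies in the range of the first marginal of $\check R$.

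Since $\check K$ is stochastically increasing,
$$\check K(x,(y,\infty))\ \ge\ \frac{\check R(A\times(y,\infty))}{\check R(A\times\mathbb R)}\ \ge\ \frac{R(A\times(y,\infty))}{h}-Ch\ \ge\ K(x,(y,\infty))-(M+C)h .$$
The interval to the right of $x$ gives the upper bound. ∎
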